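\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Overlaps in Random Boolean CSP: the Threshold Curve for $k$-SAT and Flexible Constraints, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A formula is $q$-satisfiable if two of its satisfying assignments agree on about a fraction $q$ of the variables. Daud\'e, M\'ezard, Mora and Zecchina conjectured that for random $k$-SAT the threshold of this property converges to a curve $W(q)$. Istrate stated that the threshold is sharp for every interesting Boolean constraint set with a sharp satisfiability threshold, and left convergence open. We prove three results.
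\begin{enumerate}
\item For every interesting constraint set, $q$-satisfiability up to $o(n)$ errors has a continuous limiting threshold $W(q)$.
\item For $k$-SAT with any $k\geq2$, and for every interesting constraint set satisfying a condition that we call flexibility, $W(q)$ is the threshold of exact $q$-satisfiability for all $q\in(0,1]$. This proves the conjecture.
\item Istrate's hypotheses alone do not suffice. Some constraint set satisfies them and has a coarse $q$-satisfiability threshold for all small $q>0$.
\end{enumerate}
\end{abstract}

\section{Introduction}

One way to detect clustering in a random constraint satisfaction problem is to ask which distances occur between its solutions. M\'ezard, Mora and Zecchina \cite{mmz}, and Achlioptas and Ricci-Tersenghi \cite{art}, showed that for large $k$ a whole range of distances disappears from random $k$-SAT before the formula becomes unsatisfiable. The relevant notions are the following.

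\begin{definition}
For a pair $\sigma=(\sigma^1,\sigma^2)$ of assignments to $n$ variables, $\agr(\sigma)$ is the number of variables on which they agree. Their \emph{overlap} is $\agr(\sigma)/n$.
\end{definition}

\begin{definition}
A formula is \emph{$q$-satisfiable} if it has a pair $\sigma$ of satisfying assignments with $|\agr(\sigma)-qn|\leq\sqrt n$.
\end{definition}

Daud\'e et al.\ \cite[Theorem 1.6]{dmmz} proved that for $k$-SAT, $k\geq3$, this property has a sharp threshold, at a density that may depend on $n$. Their Conjecture 1.5 asserts that for all $k\geq2$ and $0<q<1$ there is a threshold density $W(q)$ independent of $n$. The main theorem of Istrate \cite[Theorem 1]{istrate} asserts sharpness for a large class of Boolean constraint sets. That paper also leaves the existence of $W$ open.

The two ends of the $k$-SAT curve were settled recently. Overlap $1$ is satisfiability. Its threshold was shown to converge by Carenini \cite{carenini}, with another proof in \cite{oai1}, and was identified in \cite{panchenko,av}. Overlap exactly $0$ is NAE-satisfiability, treated by Zakharov \cite{zakharov}. The usual route to such limits is the interpolation method \cite{bgt}, which needs a convexity property that is not available for pairs of solutions. Ho \cite{ho} has proved convergence without convexity for Gaussian spin glasses, a different class of models.

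We prove the conjecture of \cite{dmmz} and extend it to a class of constraint sets that need not be symmetric under negation. We also show that the theorem of \cite{istrate} is false in its stated generality. If $o(n)$ errors are allowed, it holds in that generality, and with a limiting threshold.

Convergence comes from a second moment argument in which all local statistics of the pair are fixed. The ingredients have the following sources. The first moment exponent is the entropy of Bowen \cite{bowen} and of Bordenave and Caputo \cite{bc}, and a second moment criterion in these terms appears in \cite{bbs}. We compare this exponent with an entropy conditioned on a random past, in the spirit of \cite{ap}. The comparison uses spatial coupling as a proof device \cite{gmu}, pinning \cite{montanari}, entropic regularity \cite{tao}, and the argument behind Pinsker's formula in ergodic theory. To remove the last $o(n)$ errors we adapt to pairs the deletion argument of \cite{oai2,panchenko}, which builds on \cite{carenini}.

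\section{Preliminaries}

Fix $k\geq2$ and a set $\cC$ of nonempty relations on $\{0,1\}^k$. In the model of \cite{molloy,istrate}, each $C\in\cC$ is placed on each ordered tuple of distinct variables independently, with a common probability. The \emph{density} is the expected number of constraints divided by $n$.

We mostly work with the formula $\Phi(n,c)$ made of $\lfloor cn\rfloor$ independent constraints, each with a uniform $C\in\cC$ and $k$ independent uniform variables. With probability bounded away from $0$, no constraint repeats a variable and no two constraints coincide. On that event we have the first model, conditioned on its number of constraints, and that number is exponentially concentrated. By monotonicity, Theorems~\ref{t1} and~\ref{t2} for $\Phi(n,c)$ imply the same statements in the first model.

\begin{definition}
$\cC$ is \emph{interesting} if some member rejects $(0,\dots,0)$ and some member rejects $(1,\dots,1)$. A constraint \emph{strongly depends on a literal} if it forces the value of a variable. It \emph{strongly depends on a 2-XOR relation} if it implies $x_i\neq x_j$ for some $i,j$.
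\end{definition}

\begin{definition}
The \emph{defect} $\df_q(\Phi)$ is the minimum, over all pairs $\sigma$, of $|\agr(\sigma)-qn|$ plus the number of constraints violated by $\sigma^1$ or $\sigma^2$.
\end{definition}

\begin{lemma}\label{iso}
For $0<c<c'$ and $a>0$ there is $\delta>0$ with the following property. Fix a formula with $\lfloor c'n\rfloor$ constraints and a set of at least $an$ variables. Keep $\lfloor cn\rfloor$ constraints, chosen uniformly. Then w.h.p.\ at least $\delta n$ variables of the set become isolated.
\end{lemma}
\begin{proof}
At least half of the set has degree at most $d=2kc'/a$. Each such variable becomes isolated with probability at least $(1-c/c')^d-o(1)$. Their number is concentrated by the bounded differences inequality.\qed
\end{proof}

We write $H$ for entropy, $I$ for mutual information, and $D(X)$ for the relative entropy of the law of $X$ with respect to a reference law. $D(X|Y)=D(X)+I(X;Y)$ is the expected relative entropy of the conditional law. It increases with the conditioning, and it is superadditive in $X$ when the reference law is a product. We use Pinsker's inequality and
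\begin{equation}\label{dv}
D(X)\ \geq\ \E\varphi(X)-\log\textstyle\int e^\varphi\ \geq\ \E\varphi(X)-\int e^\varphi+1 ,
\end{equation}
where integrals are against the reference law. In particular, an event of reference probability $p$ has probability at most $(D(X)+1)/\log(1/p)$.

\section{Results}

For interesting $\cC$, satisfiability has a sharp threshold exactly when no constraint strongly depends on a literal or on a 2-XOR relation \cite{cd,istrate05}. These are the hypotheses of \cite[Theorem 1]{istrate}. The curve exists under weaker ones.

\begin{theorem}\label{t1}
Let $\cC$ be interesting. There is a continuous function $W:[0,1]\to[0,\infty)$ such that a random formula $\Phi$ of density $c$ satisfies:
\begin{itemize}
\item[(i)] if $c<W(q)$, then $\df_q(\Phi)/n\to0$ in probability;
\item[(ii)] if $c>W(q)$, then for some $\delta>0$ we have $\df_q(\Phi)\geq\delta n$ with probability $1-e^{-\Omega(n)}$.
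\end{itemize}
If no constraint strongly depends on a literal, then $W>0$ on $(0,1]$.
\end{theorem}

\begin{definition}
$\cC$ is \emph{flexible} if for every $C\in\cC$ and all positions $i\neq j$ there are disjoint sets $P_0,P_1\subseteq[k]\setminus\{i,j\}$ such that, for $b=0,1$, some assignment to $P_b$ together with $x_i=b$ satisfies $C$ whatever the remaining values are.
\end{definition}

Examples are clauses with at least three literals, not-all-equal constraints on at least four literals, and ``at least $t$ of $k$ literals'' with $k\geq2t+1$, in any mixture and with any sign patterns. Our main result is the following.

\begin{theorem}\label{t2}
Let $\cC$ be interesting and flexible, or let it be 2-SAT. Let $q\in(0,1]$. Then $W(q)>0$, and a random formula of density $c$ is w.h.p.\ $q$-satisfiable if $c<W(q)$, and w.h.p.\ not $q$-satisfiable if $c>W(q)$.

Moreover, for $c<W(q)$ there is $\delta>0$ such that w.h.p.\ every integer in $[0,n]$ within $\delta n$ of $qn$ equals $\agr(\sigma)$ for some pair $\sigma$ of satisfying assignments.
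\end{theorem}

In particular, Conjecture 1.5 of \cite{dmmz} holds for all $k\geq2$. Theorem~\ref{t2} does not cover every constraint set considered in \cite{istrate}; NAE-3-SAT and 1-in-$k$ SAT, for instance, are not flexible. Some additional hypothesis is unavoidable.

\begin{theorem}\label{t3}
Let $k=1000$, and let $\cC$ consist of $x_1\oplus\dots\oplus x_k=0$, $x_1\oplus\dots\oplus x_k=1$ and $x_1\vee x_2$. This set satisfies the hypotheses of \cite[Theorem 1]{istrate}. In the model of that paper, for $0<q<e^{-200}$ and every density $c\in[0.1,0.2]$, the probability of $q$-satisfiability stays bounded away from $0$ and $1$ as $n\to\infty$. Thus the threshold is coarse.
\end{theorem}

The gap in \cite{istrate} is in its Lemma 2. There a constraint rejecting $(g,\dots,g)$ is placed on variables none of which can equal $g$ in both assignments, and is said to destroy every pair. But a pair can survive, with each assignment equal to $g$ on some of these variables and not on others.

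\section{Proof of Theorem~\ref{t1}}

The work lies in the following proposition.

\begin{proposition}\label{transfer}
Let $0<c<c'$. If $\liminf_n\E\,\df_q(\Phi(n,c'))/n=0$, then $\E\,\df_q(\Phi(n,c))/n\to0$.
\end{proposition}

Assume it for now, and put $e(c,q)=\liminf_n\E\,\df_q(\Phi(n,c))/n$. This function is Lipschitz, and nondecreasing in $c$. A fixed assignment violates a random constraint with probability at least $2^{-k}/|\cC|$. A union bound therefore gives $e(c,q)>0$ for all $c$ above a constant independent of $q$. Let $W(q)=\max\{c:e(c,q)=0\}$. Part (i) follows from Proposition~\ref{transfer}, and part (ii) from the bounded differences inequality.

The zero set of $e$ is compact, so $W$ is upper semicontinuous. Now let $c<c'<W(q)$ and take an optimal pair for $\Phi(n,c')$. Apply Lemma~\ref{iso} to its agreement set if $q>0$, and to its disagreement set if $q<1$. Changing values on isolated variables shows that $e(c,q')=0$ for all $q'$ near $q$. Hence $W$ is continuous.

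Finally, suppose that no constraint forces a variable. Then tree-like formulas are satisfiable, and for small $c$ all but $o(n)$ constraints lie in tree components. Use the same assignment twice on the at most $kcn$ non-isolated variables. The isolated ones then give any overlap in $[kc,1]$, so $W(q)>0$ for $q>0$.

\subsection{The local limit}

We now prove Proposition~\ref{transfer}. Regard a pair $\sigma$ as a labelling of the variables by $\{0,1\}^2$. The \emph{unfolding} at a variable is the tree of non-backtracking walks from it in the incidence graph, with constraint types, positions and labels. Depth counts the constraints traversed.

Take a subsequence on which $\E\,\df_q(\Phi(n,c'))=o(n)$, and label each formula by an optimal pair. The empirical law of the unlabelled unfoldings converges to a Poisson Galton--Watson law, so the labelled empirical laws are tight. Let $\nu$ be a point in the support of a subsequential limit of their distributions. Along a further subsequence there are events, of probability at least $1/n$, on which the empirical law tends to $\nu$ and the defect is $o(n)$. We condition on these events.

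Fix an integer $w$ and put $\eta=1-c/c'$. Independently of everything, flag each constraint as a \emph{probe} with probability $\eta$, and as \emph{main} otherwise. Also give it independent uniform \emph{offsets} $z_1,\dots,z_k\in\{0,\dots,w-1\}$. Type, flag and offsets form its \emph{decoration}. We keep the name $\nu$ for the decorated limit. On a tree the offsets define relative \emph{heights}: the variable in position $\ell$ lies $z_\ell$ above its constraint.

\subsection{Realizing the heights in a finite formula}

A \emph{system} has $K$ \emph{blocks} of $n$ variables, each block with a height in $\Z_L$. It has $J$ \emph{batches}, each with $\mu=\lfloor c'n/J\rfloor$ \emph{slots} at every block. A slot holds one decorated constraint. We start from one block, with all batches \emph{closed}: a slot of a closed batch takes its variables from its own block.

To \emph{open} a set $\cB$ of closed batches, take $L$ copies of the system, indexed by $x\in\Z_L$, and add $x$ to the heights in copy $x$. A slot of $\cB$ at block $(b,x)$ now takes its $\ell$-th variable from block $(b,x+z_\ell)$. All other slots stay within their copy. Once every batch is open, block heights agree modulo $L$ with the heights given by the offsets.

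The reference law makes labels uniform and slots independent, each with a random decoration and uniform variables from the prescribed blocks. We write $G$ for the contents of all slots, $G^S$ for the batches in $S$, and $G^{-S}$ for the others.

Let $\cT$ be a finite set of decorated labelled trees of depth $R$. Let $\stat_{b,\tau}$ count the variables of block $b$ whose depth-$R$ unfolding is $\tau$, and put
\[
\err=\sum_b\sum_{\tau\in\cT}|\stat_{b,\tau}-n\nu(\tau)| .
\]

\begin{lemma}\label{unroll}
Fix $L,R,\cT$ and $\varepsilon>0$. For some $J$ and all large $n$ in the subsequence, there are a system with all batches open and a law of $(\sigma,G)$ such that $\E\,\err+D(G)\leq\varepsilon Kn$.
\end{lemma}

\begin{proof}
Let $\Delta_0$ be the largest degree in $\cT$. Adding a constraint affects only roots joined to it by a short path of variables of degree at most $\Delta_0$. So it changes $\stat$ by at most a constant $\Lambda$ in $\ell^1$.

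Choose $s\in[0,1]$ uniformly, and let $S$ contain each batch independently with probability $s$. For a small $\lambda\in(0,1]$, define the cost of a law by
\[
\cost=\E\,\err+\lambda D(\sigma,G)+\E_S D(G^S).
\]
The conditioned formula, less at most $J$ constraints, gives a one-block law of cost at most $(\lambda\log4+o(1))n$.

A \emph{blind} opening takes $L$ independent copies of $(\sigma,G)$ and refills $\cB$ from the reference law. Per copy, it increases $\err$ by at most $2\Lambda$ for each refilled slot, does not increase $D(G^S)$, and decreases $D(\sigma,G)$ by $D(G^\cB|\sigma,G^{-\cB})$.

\medskip\noindent\textbf{Claim.} \emph{For every $\xi>0$ there is $t^*$ such that the following holds for large $J$ and then large $n$. If at least $t^*$ batches are closed, some nonempty set $\cB$ of them can be opened with new cost at most $L(\cost+\xi\Theta)$, where $\Theta=|\cB|K\mu$.}
\medskip

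Apply the claim repeatedly, and open the last batches blindly. Throughout, $K\leq L^J$ is bounded as $n\to\infty$. The final cost divided by $Kn$ is at most $\lambda\log4+\xi c'+2\Lambda c't^*/J+o(1)$, which we can make arbitrarily small. Since $|S|$ is uniform on $\{0,\dots,J\}$, for any $a\in(0,1)$ some $S$ with $|S|\geq(1-a)J$ has $D(G^S)\leq2\,\cost/a$. Refill the other batches from the reference law. Taking $a$ small, and then the cost small, gives the lemma.

It remains to prove the claim. The cost is convex in the law. So we may assume that the law is invariant under permutations of the closed batches, and of the slots that share a batch and a block. Put $B=2\Lambda/\lambda$. If a closed batch $j$ has $D(G^j|\sigma,G^{-j})\geq BK\mu$, open it blindly. Otherwise
\begin{equation}\label{slope}
D(G^j|\sigma,G^{-j})\leq BK\mu\quad\text{for every closed batch }j.
\end{equation}
Choose a small $\rho>0$, put $M=e^{(B+1)/\rho}$, and then choose a much smaller $\gamma>0$. Constants in $O(\gamma)$ may depend on parameters fixed before $\gamma$, but not on later ones. The symbol $\Eb$ denotes expectation together with the average over blocks.

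\medskip\noindent\emph{Step 1: a bounded kernel on finitely many marks.}
Let $\cB_t$ consist of the first $t$ closed batches. Let $f_b^{(t)}$ be the density, given $(\sigma,G^{-\cB_t})$, of a slot of $\cB_t$ at block $b$. By (\ref{slope}), $g(t)=\Eb\int f_b^{(t)}\log f_b^{(t)}$ lies in $[0,B]$, and it is nonincreasing. Step 2 prescribes a function $t_0\mapsto t_1>t_0$. Iterating it, we find a bounded $t_0$ with $g(t_0)-g(t_1)\leq\gamma^2$. Let $t^*$ be the resulting bound on $t_1$. Put $\cA=\cB_{t_1}$, $X=(\sigma,G^{-\cA})$ and $f_b=f_b^{(t_1)}$. By Pinsker's inequality,
\begin{equation}\label{flat}
\Eb\|f_b^{(t)}-f_b\|_1\leq2\gamma\qquad(t_0\leq t\leq t_1).
\end{equation}

For a marking $\kappa$ of the variables by $[p]$, let $f_b^\kappa$ be $f_b$ averaged over constraints with the same decoration and the same $k$ marks. Let $\Gamma(p)$ exceed both the size of a $\gamma$-net, in $\ell^1$, of the distributions on $[p]$, and the constant $\Gamma_0$ of Step 5. There is a marking $\kappa$, determined by $X$ and with $p\leq p^*$, such that
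\begin{equation}\label{reg}
\E\max_{\kappa'}\frac1K\sum_b\|f_b^{(\kappa,\kappa')}-f_b^\kappa\|_1\leq\gamma ,
\end{equation}
where $\kappa'$ ranges over markings by $[\Gamma(p)]$. Indeed, if (\ref{reg}) fails, refining by the maximizer raises $\Eb\int f_b^\kappa\log f_b^\kappa\leq B$ by at least $\gamma^2/2$. The bound $p^*\geq2$ does not depend on $t_0,t_1,J$ or $K$.

Round $(1-\rho)\min(f_b^\kappa,M)$ down to a multiple of $1/n$, and add the constant $\beta_b$ that makes the integral $1$. Call the result $\hat f_b$. Then $\rho\leq\hat f_b\leq M+1$ and $\|\hat f_b-f_b^\kappa\|_1\leq2\beta_b$, and $\Eb\beta_b\leq\rho+(B+1)/\log M+1/n\leq3\rho$. The function $f_b^\kappa-\hat f_b+\beta_b$ is nonnegative with integral $\beta_b$. Hence every $\varphi\geq\log\rho$ satisfies
\begin{equation}\label{trunc}
\textstyle\int f_b^\kappa\varphi\ \geq\ \int\hat f_b\varphi-\beta_b\log(1/\rho)-\bigl|\int e^\varphi-1\bigr| .
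\end{equation}

\medskip\noindent\emph{Step 2: the choice of $\cB$.}
Sample an infinite sequence of independent uniform variables from each block. Let $\Pi_u$ record the first $u\mu$ from each block, with their marks. Let $H_u(S)$ be the average over all variables $v$ of $H(\kappa_v|G^S,\Pi_u)$. It is nonincreasing in $u$ and lies in $[0,\log p^*]$.

Put $u_0=0$. For $1\leq i\leq\lceil\gamma^{-2}\log p^*\rceil$ choose integers
\[
t'_i\geq\max(t_0,\,u_{i-1}\gamma^{-1}\log p^*),\qquad u_i-u_{i-1}\geq t'_i\gamma^{-2}\log(M+1),
\]
with $u_i-u_{i-1}$ divisible by $k$. For some $i$ we have $\E_S[H_{u_{i-1}}(S)-H_{u_i}(S)]\leq\gamma^2$. Fix this $i$, and write $u=u_{i-1}$, $u'=u_i$, $t=t'_i$, $\cB=\cB_t$ and $S'=S\setminus\cB$.

By symmetry, $H_u(S)$ depends on $S\cap\cA$ only through its size. For fixed $t$ and $s\in(0,1)$, the total variation distance between $\mathrm{Bin}(t_1,s)$ and $\mathrm{Bin}(t_1-t,s)$ tends to $0$ as $t_1\to\infty$. We can therefore prescribe $t_1$, larger than all the $t'_i$, so that
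\begin{equation}\label{pin}
\E_S[H_u(S')-H_{u'}(S')]\leq3\gamma^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the new law.}
For each $S'$, let $\pi_v$ be the law of $\kappa_v$ given $(G^{S'},\Pi_u)$, and let $\tilde\pi_v$ be its rounding to the net. Call two variables \emph{close} if $X$ joins them by a path of length at most $2R$ whose variables all have degree at most $\Delta_0$ in $X$. The \emph{neighbourhood} of $v$ is the rooted isomorphism type of the variables close to $v$ and the constraints of $X$ meeting them, with labels, decorations and block names. Other variables in these constraints are recorded by their labels only.

Let $Z$ list the following data for every block $b$:
\begin{itemize}
\item the table of values of $\hat f_b$;
\item the number of variables with each mark and neighbourhood;
\item for every $S'$, the number of variables with each value of $\tilde\pi_v$.
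\end{itemize}
Put $Y=(\Pi_u,Z)$. It is determined by $(\sigma,G^{-\cB})$ and the sampled variables. Since $H(Z)=O(\log n)$,
\begin{equation}\label{leak}
I(\sigma,G;Y)\leq Ku\mu\log p^*+O(\log n)\leq\gamma\Theta+o(n).
\end{equation}

Sample $Y$, and then $L$ conditionally independent copies of $(\sigma,G)$. Open $\cB$ and refill its slots independently, using at block $(b,x)$ the density $\hat f_b$ evaluated on the decoration and the $k$ marks. This is a density because all copies have the same mark counts.

We need one estimate on this law. Fix $S'$. Let $\mathcal O$ consist of $Y$, the $L$ copies of $G^{S'}$, and a second, conditionally independent filling of $\cB$. Fix offsets $z$, and take $v_\ell$ uniform in block $(b,x+z_\ell)$. Then, on average over $S$, $(b,x)$ and the $v_\ell$,
\begin{equation}\label{prod}
\E\bigl\|\mathrm{Law}(\kappa_{v_1},\dots,\kappa_{v_k}\mid\mathcal O)-\tilde\pi_{v_1}\otimes\dots\otimes\tilde\pi_{v_k}\bigr\|_1=O(\gamma).
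\end{equation}
To see this, draw $(u'-u)\mu/k$ such tuples for each $(b,x)$. Every block receives $(u'-u)\mu$ samples. The second filling carries information at most $L\Theta\log(M+1)$ about the marks. By the chain rule, the sampled marks therefore have joint entropy, given $\mathcal O$, at least
\[
L\bigl[K(u'-u)\mu\,H_{u'}(S')-H(Z)-\Theta\log(M+1)\bigr].
\]
By subadditivity, an average tuple has entropy at least $kH_{u'}(S')-k\gamma^2-o(1)$. Its cross-entropy against $\bigotimes\pi_{v_\ell}$ is $kH_u(S')$. Now (\ref{pin}) and Pinsker's inequality give (\ref{prod}). The same proof gives (\ref{prod}) in the old system, with $\mathcal O=(Y,G^{S'})$ and all $v_\ell$ in block $b$.

\medskip\noindent\emph{Step 4: the relative entropies.}
Conditioning on $Y$ only increases $D$. So the new value of $D(\sigma,G)/L$ is at most
\[
D(\sigma,G^{-\cB})+I(\sigma,G;Y)+\Theta\,\Eb\textstyle\int\hat f_b\log\hat f_b .
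\]
By (\ref{trunc}) with $\varphi=\log\hat f_b$, the last average is at most $g(t_1)+3\rho\log(1/\rho)$. The old value is at least $D(\sigma,G^{-\cB})+\Theta g(t_1)$. So the increase per copy is at most $(3\rho\log(1/\rho)+O(\gamma))\Theta$.

Next consider $D(G^S)$. For a decoration $d$ define
\[
\varphi_b(d,v_1,\dots,v_k)=\log\sum_{a\in[p]^k}\hat f_b(d,a)\prod_\ell\tilde\pi_{v_\ell}(a_\ell).
\]
The integral $\int e^{\varphi_b}\varphi_b$ is the same whether the $v_\ell$ lie in one copy or in several, because $Z$ fixes the counts of $\tilde\pi$. Let $\Theta_S\leq\Theta$ be the number of slots of $S\cap\cB$ in one copy. Below, the error terms $O(\gamma)$ are understood after averaging over $S$.

In the new system, condition on $Y$ and the copies of $G^{S'}$, and reveal the new slots of $S\cap\cB$ one at a time. Conditioning on the whole second filling, instead of on the earlier slots, only increases each term. Given $\mathcal O$, a new slot has density $\E[\hat f_b|\mathcal O]$, which by (\ref{prod}) is within $O(\gamma)$ of $e^{\varphi_b}$ in mean. Thus
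\begin{equation}\label{new}
D_{\rm new}(G^S)/L\leq D(G^{S'}|Y)+\Theta_S\,\Eb\textstyle\int e^{\varphi_b}\varphi_b+O(\gamma)\Theta .
\end{equation}

In the old system, apply (\ref{dv}) to each slot of $S\cap\cB$, with the function $\varphi_b$, which is determined by $(Y,G^{S'})$. By (\ref{prod}), $\Eb|\int e^{\varphi_b}-1|=O(\gamma)$. With (\ref{leak}) we get
\begin{equation}\label{old}
D(G^S)\geq D(G^{S'}|Y)+\Theta_S\,\Eb\textstyle\int f_b^{(t)}\varphi_b-O(\gamma)\Theta .
\end{equation}
In this integral, replace $f_b^{(t)}$ successively by $f_b$, $f_b^\kappa$, $\hat f_b$ and $e^{\varphi_b}$. These steps use (\ref{flat}), then (\ref{reg}) with $\kappa'=\tilde\pi$, then (\ref{trunc}), then (\ref{prod}). Comparing with (\ref{new}), we see that $\E_SD(G^S)$ also increases by at most $(3\rho\log(1/\rho)+O(\gamma))\Theta$ per copy.

\medskip\noindent\emph{Step 5: the local statistics.}
Let $\delta(e)$ be the change in $\stat$ when the single constraint $e$ is added to $X$, or to its $L$ copies. Call a constraint of $\cA$ \emph{crowded} if one of its variables is close to the variable in another position of the same or another constraint of $\cA$. A tree of $\cT$ is determined by exploring through variables of degree at most $\Delta_0$. So adding an uncrowded $e$ changes $\stat$ by exactly $\delta(e)$, whichever other constraints of $\cA$ are present. Hence, in both systems,
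\[
\stat(G)=\stat(G^{-\cB})+\textstyle\sum_{e\in G^\cB}\delta(e),
\]
up to an error of $2\Lambda$ for each crowded constraint of $\cB$.

Each variable is close to boundedly many others. In the old system, reveal the slots of $\cA$ in order. The reference probability that a constraint is crowded by itself or by an earlier one is $O(t_1/J)$, on average over slots. By (\ref{slope}), the remark after (\ref{dv}) and convexity, the true average probability tends to $0$ as $J\to\infty$. The reverse order handles crowding by later constraints. By symmetry the same bound holds within $\cB$. In the new system the densities are at most $M+1$, so the average probability is $O(Mt_1/J)$. Thus crowding contributes at most $\gamma\Theta$ per copy when $J$ is large.

If no two positions of $e$ hold close variables, then $\delta(e)$ is determined by the decoration and the $k$ neighbourhoods. It is a sum of $k$ terms, one for the roots near each position. The excluded constraints have reference measure $O(1/n)$, and hence expected mass $o(1)$ under each of our densities.

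In the new system, $Z$ makes the joint law of the decoration and the neighbourhoods the same as within one copy. For each decoration and position, the shift $x\mapsto x+z_\ell$ is a bijection. By the law of large numbers, the part of $\sum\delta(e)$ falling in each copy is therefore $t\mu\sum_b\int\hat f_b\delta+o(n)$.

In the old system, $\sum\delta(e)$ has conditional mean $t\mu\sum_b\int f_b^{(t)}\delta$ given $(\sigma,G^{-\cB})$. By Jensen's inequality, replacing the sum by this mean does not increase $\E\,\err$. It remains to compare the two means in $\ell^1$. Passing from $f_b^{(t)}$ to $f_b$ costs $2\Lambda\gamma\Theta$, and passing from $f_b^\kappa$ to $\hat f_b$ costs $6\Lambda\rho\Theta$.

For the middle step, write $\|\sum_b\int(f_b-f_b^\kappa)\delta\|_1=\sum_b\int(f_b-f_b^\kappa)\langle\zeta,\delta\rangle$ with signs $\zeta_{b,\tau}=\pm1$. In each neighbourhood, replace every block name $b$ by $(\zeta_{b,\tau})_{\tau\in\cT}$. This defines a marking $\kappa'$ with at most $\Gamma_0$ values, where $\Gamma_0$ depends only on $\cC,w,R$ and $\cT$. Outside the excluded constraints, $\langle\zeta,\delta\rangle$ is a function of the decoration and these marks. By (\ref{reg}), the middle step costs $O(\gamma)\Theta$.

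Altogether the cost per copy increases by at most $(6\rho\log(1/\rho)+6\Lambda\rho+O(\gamma))\Theta$. For suitable $\rho$ and $\gamma$ this is at most $\xi\Theta$.\qed
\end{proof}

\subsection{Labels far below a constraint}

Consider a typical constraint under $\nu$, with type $C$ and offsets $z$. Let $V_1,\dots,V_k$ be the trees of other main constraints hanging from its variables. Their joint law is the same for a probe as for a main constraint. For a rooted tree $V$, let $V^t$ be $V$ with all labels more than $t$ above the root erased.

Let $T_0(s)$ be the relative entropy of $(C,z,V_1^{s-z_1},\dots,V_k^{s-z_k})$ with respect to the law in which the $V_\ell$ are replaced by independent copies of the main tree at a typical variable.

\begin{lemma}\label{tail}
$T_0(s)\leq\iota:=\log4/(\eta c')$ for all $s$, and $T_0(s)\to0$ as $s\to-\infty$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{unroll} along a sequence with $L,R\to\infty$ and $\varepsilon=o(1/L)$. Take $\cT$ so large that its complement has $\nu$-mass $o(1)$, also when weighted by the degree of the root. Let $\sigma_y$ be the labels, and $P_y$ the probes, at height $y$. Condition all entropies on the flags of all slots and on the main constraints. Divide them by $Kn/L$ and average over the $L$ rotations of the heights. Along a subsequence, $H(\sigma_A|P_{A'})$ converges for all finite $A,A'\subset\Z$. The limits are translation invariant and obey the usual entropy inequalities. We work with these limits.

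By the variational formula, $T_0(s)$ is the supremum of $\E_\nu\varphi$ over bounded functions $\varphi$ of finite depth with $\int e^\varphi=1$. Fix such a $\varphi$. If $A$ contains the finitely many heights whose labels $\varphi$ reads, and $0\notin A'$, then
\begin{equation}\label{probe}
I(P_0;\sigma_A|P_{A'})\geq\eta c'\,\E_\nu\varphi .
\end{equation}
Indeed, apply (\ref{dv}) to the sum of $\varphi$ over $P_0$, given $\sigma_A$ and $P_{A'}$. The relative entropy exceeds the mutual information by at most $D(G)=o(Kn/L)$. Almost every block has local statistics close to $\nu$, so the normalizing integrals tend to $1$ on average. Counting each probe at its first variable shows that the normalized sum has mean tending to $\eta c'\E_\nu\varphi$.

Let $\theta_j=H(\sigma_0|\sigma_{<0},P_{\leq j})$, defined as an infimum over finite subsets, and let $\theta=\inf_j\theta_j$. The chain rule gives
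\[
H(\sigma_{[1,m]}|P_{[1+j,m+j]})=\sum_{i=1}^m\Bigl[H(\sigma_i|\sigma_{[1,i)},P_{[1+j,i+j]})-I(P_{i+j};\sigma_{[1,i)}|P_{[1+j,i+j)})\Bigr].
\]
The left side is at least $m\theta$. Divide by $m$, let $m\to\infty$ and use (\ref{probe}). We obtain $\eta c'\,T_0(-j-1)\leq\theta_j-\theta$. This is at most $\log4$, and it tends to $0$ as $j\to\infty$.\qed
\end{proof}

\subsection{An entropy inequality}

Delete the probes. Split each variable of degree greater than a constant $\Delta$ into variables of degree one with the same label. Number the incidences at each variable, its \emph{ports}, at random. The resulting local limit has bounded degrees, and its unlabelled shape is still a Galton--Watson tree. Let $\alpha\leq c$ be its number of constraints per variable.

A typical incidence cuts the tree into two parts. The part $V$ on the side of the variable includes its degree and the port number. The part $U$ on the side of the constraint includes its type and the position. The offset $z$ of the incidence belongs to neither and is independent of both. We define three quantities.
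\begin{itemize}
\item $I(s)=\E_zI(U^s;V^{s-z})$.
\item $T(s)$ is the expected relative entropy of $(V_\ell^{s-z_\ell})_{\ell\leq k}$ at a typical constraint, given its type and offsets, with respect to $\bigotimes_\ell\mathrm{Law}(V^{s-z_\ell})$.
\item $N(t)$ is the expected relative entropy of $(U_i^{t+z_i})_{i\leq d}$ at a typical variable $v$, given its degree $d$ and offsets, with respect to $\bigotimes_i\mathrm{Law}(U^{t+z_i})$. For $t\geq0$ we also include $\sigma_v$, with counting measure as its reference.
\end{itemize}
Splitting is a function of the branches, and the averaged marginal is the best common reference law for them. So data processing and the chain rule give $I(s)\leq T(s)\leq T_0(s)$. Put
\[
F=-N(\infty)-\alpha T(\infty)+\alpha kI(\infty).
\]
Let $h$ be the entropy of $\sigma_v$ given the tree, the offsets and all labels strictly lower than $v$.

\begin{lemma}\label{past}
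$F\geq h-\alpha k\iota/w$.
\end{lemma}
\begin{proof}
Pass from $N(t-1)$ to $N(t)$ by revealing first $\sigma_v$, if $t=0$, and then the new labels behind each port in turn. When a port is treated, everything known outside its branch is a function of the corresponding $V^t$. There are $\alpha k$ ports per variable, so
\[
N(t)-N(t-1)\leq-h\,\mathbf 1_{t=0}+\alpha k\,\E_zI(U^{t+z};V^t|U^{t+z-1}).
\]
The same argument at a constraint, and the chain rule at an incidence, give
\begin{align*}
T(s)-T(s-1)&\leq k\,\E_zI(V^{s-z};U^s|V^{s-z-1}),\\
I(s)-I(s-1)&=\E_z\bigl[I(U^s;V^{s-z}|U^{s-1})+I(V^{s-z};U^{s-1}|V^{s-z-1})\bigr].
\end{align*}
Revealing whole branches in turn gives $0\leq N(t)\leq\alpha k\,\E_zI(U^{t+z};V^t)$ for $t<0$, and $-\log4\leq N(t)\leq\alpha k\iota$ for all $t$. By Lemma~\ref{tail}, the three quantities are bounded and vanish at $-\infty$. Summing the increments, we find
\[
F\geq h-\frac{\alpha k}{w}\sum_{z=0}^{w-1}\sum_{s\in\Z}I(U^s;V^{s-z}|U^{s-1},V^{s-z-1}).
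\]
By the chain rule, the sum of $I(U^s;V^t|U^{s-1},V^{t-1})$ over all $(s,t)\in\Z^2$ is at most $I(U;V)\leq\iota$.\qed
\end{proof}

\subsection{The second moment}

Forget the offsets and cut every $V$ at depth $r$, where depth $0$ means the label alone. Let $U$ consist of the type, the position and the other $k-1$ cut branches. The \emph{view} of a variable is $B_v=(\sigma_v,U_1,\dots,U_d)$, and that of a constraint is $B_e=(C,V_1,\dots,V_k)$. For the limit tree, or for the empirical views of a finite labelled formula, define
\[
F_r=H(B_v|d)+\alpha H(B_e|C)-\alpha kH(U,V).
\]
Let $h_r$ be the entropy of $\sigma_v$ given the shape of $B_v$, independent offsets on it, and its labels strictly lower than $v$.

Expanding the entropies shows that $F_r$ is $-N-\alpha T+\alpha kI$ computed from the cut branches. So for the limit tree, martingale convergence gives $F_r\to F$ and $h_r\to h$.

Fix $n'$ variables of given degrees at most $\Delta$, and $\alpha n'$ constraints of given types. Match ports to constraint positions by a uniform bijection. Prescribe view counts that are realized by some such labelled formula. The expected number of labellings with these counts is
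\begin{equation}\label{first}
\exp(n'F_r+O(\log n')).
\end{equation}
Indeed, the first two terms of $F_r$ count the ways to assign claimed views to variables and constraints. The third gives the probability that the two ends of every incidence claim the same $(U,V)$. When they do, induction on depth shows that the claims are the true views.

\begin{lemma}\label{upper}
For every finite labelled formula of degree at most $\Delta$, over any finite alphabet, $F_r\leq h_r$.
\end{lemma}
\begin{proof}
Split each entropy in $F_r$ into that of the shape and that of the labels given the shape. Apply (\ref{first}) to many disjoint unlabelled copies of the formula. It shows that the shape terms add up to the exponent of a probability, which is at most $0$.

The remainder is $H(B_v|\text{shape})-\alpha(k-1)H(B_e|\text{shape})$. Add independent offsets and order the variables of the unfolding by height, breaking ties by independent uniform numbers. For a variable $u$ in a view $B$, let $\ell(u,B)$ be minus the logarithm of the conditional probability of its label, given the shape, the order data and the earlier labels in $B$.

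Every $u\neq v$ in $B_v$ lies behind exactly one port. Every $u$ in $B_e$ lies in $U$ for exactly $k-1$ incidences of $e$. By the chain rule, the remainder equals
\[
\E\,\ell(v,B_v)+\alpha k\,\E\sum_{u\in U}\bigl[\ell(u,B_v)-\ell(u,B_e)\bigr],
\]
where the last expectation is over a typical incidence $(v,e)$. The first term is at most $h_r$. The second is at most $0$, because $B_v$ contains $B_e$ and conditioning reduces entropy.\qed
\end{proof}

We can now finish the proof of Proposition~\ref{transfer}. Given $\varepsilon\in(0,1)$, choose $w$ and $\Delta$ large, and then $r$ large. Take a labelled formula on $n_0$ variables far along the subsequence, delete its probes and split it. There are finitely many views, so by Lemma~\ref{past} and continuity we can arrange that the result $\Psi$ satisfies $h_r(\Psi)\leq F_r(\Psi)+\varepsilon$. We can also arrange that its labelling witnesses a defect of at most $\varepsilon n_0$.

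For arbitrary large $n$, take the degrees, types and view counts of $\lfloor n/n_0\rfloor$ copies of $\Psi$. Let $n'$ be the number of variables. In the random bijection model, let $Q$ count the labellings with these view counts. Then $\E Q=\exp(n'F_r(\Psi)+o(n))$.

Two such labellings form one labelling over the squared alphabet, with polynomially many possible view counts. For each possibility, subadditivity of conditional entropy gives $h_r\leq2h_r(\Psi)$. By (\ref{first}) and Lemma~\ref{upper}, $\E Q^2\leq\exp(2n'h_r(\Psi)+o(n))$. Hence
\[
\Pr(Q>0)\geq\exp(-2\varepsilon n'-o(n)).
\]
If $Q>0$, the defect is at most $\varepsilon n$. A transposition in the bijection changes the defect by at most $2$. Azuma's inequality therefore forces its expectation to be $O(\sqrt\varepsilon\,n)$, with a constant depending only on $k$ and $c'$.

Given its degrees and types, $\Phi(n,c)$ is also generated by a uniform bijection. Its degrees are asymptotically Poisson with mean $kc$, as are those of $\Psi$ before splitting. For large $\Delta$ and $n_0$, the two models can thus be identified w.h.p.\ outside $O(\varepsilon n)$ variables, ports and constraints. The two bijections can then be coupled to differ in $O(\varepsilon n)$ places. So $\E\,\df_q(\Phi(n,c))=O(\sqrt\varepsilon\,n)$ for all large $n$.\qed

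\section{Proof of Theorem~\ref{t2}}

Neither flexible constraints nor 2-clauses force a variable, so $W(q)>0$. The case $c>W(q)$ is Theorem~\ref{t1}(ii). For the rest it suffices to prove the following.

\begin{proposition}\label{exact}
Under the hypotheses of Theorem~\ref{t2}, if $c<W(q)$, then w.h.p.\ there is a pair $\sigma$ of satisfying assignments with $\agr(\sigma)=qn+o(n)$.
\end{proposition}

Indeed, apply this at a density $c'\in(c,W(q))$. If $q=1$, replace $\sigma^2$ by $\sigma^1$. Apply Lemma~\ref{iso} to the agreement set and, if $q<1$, to its complement. Flipping $\sigma^2$ at isolated variables, one at a time, gives all the required values of $\agr$.

\subsection{Flexible constraints}

Let random constraints arrive in a Poisson process of rate one on $[0,m]$, where $m=cn$. Fix an integer $0\leq r\leq n$. A \emph{candidate} is a pair $\sigma$ with a set of at most $r$ \emph{erased} variables. It passes a constraint if the constraint contains an erased variable or both assignments satisfy it. Its \emph{life} is the smaller of the time of its first failure and $(m-|\agr(\sigma)-qn|)_+$.

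A \emph{test} at $v$ demands that $v$ be erased or that $\sigma^i_v=b$, for one specified $i$ and $b$. There are four tests at each variable. For a set $X$ of variables and a set $A$ of tests, let $T(X,A)$ be the longest life of a candidate obeying $A$, when constraints meeting $X$ are ignored. It is $0$ if there is no such candidate.

Call $v\notin X$ \emph{$y$-bad} for $(X,A)$ if some test $a$ at $v$ has $T(X,A+a)<T(X,A)-y$. Let $x(X,A,y)$ be the number of $y$-bad variables divided by $n$.

\begin{lemma}\label{frozen}
$\Pr(x(X,A,y)\geq\xi)\leq\exp(-y(\xi/4)^k/|\cC|)$.
\end{lemma}
\begin{proof}
Consider the first time at which, for some $i$ and $b$, there are $\xi n/4$ variables outside $X$ that are unerased and have $\sigma^i_v=b$ in every living candidate obeying $A$. If $x\geq\xi$, this stopping time is at most $T(X,A)-y$. Afterwards, any constraint on these variables that rejects $(b,\dots,b)$ kills all candidates. Since $\cC$ is interesting, such constraints arrive at rate at least $(\xi/4)^k/|\cC|$.\qed
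\end{proof}

Put $\gamma=1/(2k)$. Below, $|X|\leq2k+1$ and $0<y\leq m$. Constants $C$ do not depend on $n,r,A$ or $y$.

\begin{lemma}\label{cavity}
Let $v\notin X$ and $0\leq\beta\leq1$. Suppose that $\E x(X+v,A,y)\leq C(1+|A|)y^{-\beta}$ for all $A$ and $y$. Then for every $A$ with no test at $v$, and every test $a$ at $v$,
\[
\Pr\bigl(T(X,A+a)<T(X+v,A)-y\bigr)\leq C'(1+|A|)y^{-\beta-\gamma}.
\]
\end{lemma}
\begin{proof}
We may assume $y\geq2$. Expose the types of the constraints that contain $v$ and avoid $X$, and the positions of $v$ in them. Their remaining $g$ positions hold independent uniform variables $u_1,\dots,u_g$ outside $X+v$. All this is independent of the function $T(X+v,\cdot)$.

Put $y'=(y-1)/(g+1)$. Call position $j$ \emph{exceptional} if $u_j$ is $y'$-bad for $(X+v,A\cup A')$, for some set $A'$ with at most one test for each earlier position. There are at most $5^g$ such sets. Any choice of at most one test per non-exceptional position lowers $T(X+v,A)$ by at most $y-1$. Count each occurrence of $v$ in a constraint, after the first, as exceptional too.

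Suppose that at most one position is exceptional. Give $v$ opposite values in the two assignments, in the way that obeys $a$. In each constraint at $v$, flexibility provides disjoint sets $P_0,P_1$ avoiding $v$ and the exceptional position. On $P_b$, test the assignment in which $v=b$. These tests make the candidate pass the constraint. Changing the values at $v$ shortens its life by at most $1$ through the overlap term. Thus $T(X,A+a)\geq T(X+v,A)-y$.

So failure requires two exceptional positions. By hypothesis, a given position $j\leq g$ is exceptional with probability at most $C^{g+1}(1+|A|)y^{-\beta}$. Now condition on the earlier $u_i$ and on $T(X+v,\cdot)$. By Lemma~\ref{frozen} with $\xi=y^{-\gamma}$, the conditional probability is at most $C^{g+1}y^{-\gamma}$, except on an event of probability at most
\[
5^g\exp\bigl(-y'y^{-1/2}4^{-k}/|\cC|\bigr)\leq C^{g+1}y^{-2}.
\]
Hence two of the $g$ positions are exceptional with probability at most $C^{g+1}(1+|A|)y^{-\beta-\gamma}$. All exponential moments of $g$ are bounded, also given a repetition of $v$. One repetition together with one other exceptional position has probability $O(n^{-1}y^{-\gamma})$. Two repetitions have probability $O(n^{-2})$. As $y\leq cn$, the lemma follows.\qed
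\end{proof}

We have $T(X,A)\leq T(X+v,A)$, and at most $|A|$ variables are tested in $A$. So Lemma~\ref{cavity} turns the exponent $\beta$ in the bound on $\E x$, for all sets of size $|X|+1$, into the exponent $\min(1,\beta+\gamma)$ for $X$. Start from the trivial exponent $0$ at size $2k+1$. After $2k$ rounds we have exponent $1$ at size $1$. One more application gives
\begin{equation}\label{delay}
\Pr\bigl(T(\{v\},\emptyset)-T(\emptyset,\emptyset)>y\bigr)\leq Cy^{-1-\gamma}.
\end{equation}

We conclude as in \cite{oai2,panchenko}. Write $T_r$ for $T(\emptyset,\emptyset)$ with budget $r$. Take an optimal candidate with exactly $r$ erased variables. For each erased $v$, it shows that $T(\{v\},\emptyset)$ with budget $r-1$ is at least $T_r$. Summing (\ref{delay}) over $v$ gives $\Pr(T_r-T_{r-1}>y)\leq C(n/r)y^{-1-\gamma}$. Therefore
\[
\E(T_r-T_{r-1})\leq C(n/r)^{1/(1+\gamma)},\qquad\E(T_r-T_0)\leq Cn(r/n)^{\gamma/(1+\gamma)}.
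\]
By Theorem~\ref{t1}(i), erasing one variable from each violated constraint gives $T_r\geq m-o(n)$ w.h.p., for some $r=o(n)$. Hence $T_0\geq m-o(n)$ w.h.p. So some pair has $\agr(\sigma)=qn+o(n)$ and satisfies every constraint arriving before time $m-o(n)$. As $c<W(q)$ was arbitrary, Proposition~\ref{exact} follows for flexible $\cC$.

\subsection{2-SAT}

At every fixed density above $1$, the expected minimum number of violated clauses is $\Omega(n)$ \cite{cghs}. So $c<W(q)\leq1$, and the formula w.h.p.\ has a satisfying assignment $\sigma^*$ \cite{cr}.

Take a pair of defect $o(n)$ and repair each member as follows. From each violated clause choose a literal true in $\sigma^*$. Make these literals true, together with everything they imply. All of them are true in $\sigma^*$, so this is consistent. If one literal of a clause is made false, the other is made true. The result therefore satisfies the formula.

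The expected number of implication paths of length $j$ on distinct variables is at most $2nc^j$. So the expected number of literals at distance more than $j$ from the chosen ones is $O(nc^j)$. For fixed $j$, any $o(n)$ variables have $o(n)$ variables within distance $j$, since the degrees are uniformly integrable. Letting $j\to\infty$, we see that only $o(n)$ values change.\qed

\section{Proof of Theorem~\ref{t3}}

As $k$ is even, the odd parity constraint rejects both constant assignments. None of the three constraints forces a variable or implies $x_i\neq x_j$. So the hypotheses hold.

Condition on the numbers of parity constraints and of OR constraints. W.h.p.\ they are $m'=(2c/3+o(1))n$ and $(c/3+o(1))n$, so that $0.06n\leq m'\leq0.14n$. Up to $o(1)$ in total variation, the constraints are then independent, each on distinct variables. The OR constraints form a random graph of average degree $2c/3+o(1)<0.14$.

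\medskip\noindent\textbf{The probability stays below $1$.}
Call a set of variables \emph{stopping} if no parity constraint meets it exactly once. A set of size between $n/(2k)$ and $n/k$ is met exactly once by a given constraint with probability at least $1/(2e)-o(1)$. The expected number of stopping sets of such a size is at most
\[
\exp\Bigl(n\Bigl[\frac{1+\log k}{k}-\frac{0.06}{2e}+o(1)\Bigr]\Bigr)=o(1).
\]
Unions of stopping sets are stopping. Adding them one at a time shows that w.h.p.\ the union $X$ of all stopping sets smaller than $n/(2k)$ is itself smaller than $n/(2k)$.

Two solutions disagree on an even number of the variables of each parity constraint. Since $k$ is even, they also agree on an even number, so their agreement set is stopping. If their overlap is $q+o(1)$, this set lies in $X$. Outside $X$ the two solutions are then complementary, and an OR constraint there forces its two variables to differ.

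The OR graph is independent of $X$. With probability bounded away from $0$ it has a triangle outside $X$. In that case the formula is not $q$-satisfiable.

\medskip\noindent\textbf{The probability stays above $0$.}
Let $\chi n$ be the sum of the squared component sizes of the OR graph. Counting paths and cycles gives $\E(\chi-1)\leq0.17$, and an expected number of cycles below $0.01$. So with probability at least $0.8$ the graph is a forest with $\chi\leq2$. Condition on such a graph.

Require the two variables of every OR constraint to differ. This leaves one free bit per component. The parity constraints become $m'$ linear equations in these bits, with independent uniform right sides. They are solvable with probability $\E(1/Q)\geq1/\E Q$, where $Q$ is the size of the left kernel.

Give the components independent uniform signs, and let $b$ be the mean sign over all variables. Fourier inversion gives
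\[
\E Q=\E\bigl(1+b^k+O(1/n)\bigr)^{m'}\leq O(1)\,\E e^{m'b^2}\leq O(1)\,(1-2m'\chi/n)^{-1/2}=O(1),
\]
because $b$ is subgaussian with variance proxy $\chi/n$. So with probability bounded away from $0$ there is a solution whose complement is also a solution.

W.h.p.\ there are $(e^{-kc}+o(1))n>qn$ isolated variables. Making the two solutions agree on $\lfloor qn\rfloor$ of them shows that the formula is $q$-satisfiable.\qed

\end{document}
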